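# A Short Proof of the Regret Bound for History-Average Dependent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbar and Langbort (2023) study a learner who chooses among $n$ actions for $T$ rounds and is charged for the average of its last $H$ decisions. They prove that following an exponentially perturbed leader gives expected regret $\mathcal O(\sqrt{TH\log n})$. We give a short, self-contained proof for the same algorithm and learning rate, with smaller constants. The memory enters through a single observation: an action that leads by a wide margin now has led throughout the last $H$ rounds, and so holds all the weight of the average. As a result, the proof has no more steps than the classical one for a learner without memory.

## 1 Introduction

In prediction with expert advice, a learner repeatedly distributes its weight over $n$ actions and then sees what each action cost. Its performance is measured by its *regret* against the best fixed action. A classical way to keep the regret small is Follow-The-Perturbed-Leader (FTPL), which gives each action a random head start and always plays the action that is ahead [Hannan (1957); Kalai and Vempala (2005)].

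Hebbar and Langbort (2023) ask what happens when a decision stays in force for $H$ rounds. Picture a fund that reinvests a fraction $1/H$ of its capital each day and locks each investment for $H$ days. Its holdings, and hence its costs, are determined by the average of its last $H$ choices. Their main theorem shows that FTPL pays a factor of order $\sqrt H$ in its regret bound for this inertia.

The usual way to prove such a result is to follow the learner's movements: bound how often the decision changes, and then bound the damage done by each change. This suggests a question.

**Q:** *Can the cost of the averaged decision be bounded without accounting for how the decisions change?*

### 1.1 Contributions and Roadmap

We answer **Q** with one inequality. Let $x^t$ be the averaged decision, $i_t$ the perturbed leader after round $t$, $\epsilon$ the learning rate and $M$ the bound on the costs. Then

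$$\mathbb E[x_i^t]\ \ge\ e^{-\epsilon MH}\,\mathbb P(i_t=i)\qquad\text{for every action } i.$$

So in expectation the learner earns a fixed fraction of the reward of the leaders $i_t$, and their reward is bounded below by a telescoping sum.

Section 2 states the problem and the algorithm, and Section 3 gives the telescoping sum. Section 4 proves the inequality above and deduces the main theorem of Hebbar and Langbort (2023), with its constants $5$ and $4$ reduced to $1$ and $5/2$ (Theorem 4). The same proof covers an unknown horizon $H$ and unequal weights (Corollary 5). No outside result is used.

### 1.2 Related Work

The original proof writes the averaged decision as the minimizer of an adaptively regularized cost and splits the regret into three terms. It bounds them using identities for $x^{t+1}-x^t$, an estimate for the probability that the leaders at the two ends of a window differ, and a comparison of the scores of all leaders within a window. The factor $e^{-\epsilon MH}$ already appears in that probability estimate. Hebbar and Langbort (2024) later treat weighted averages in Stackelberg games, by bounding the expected distance between decisions made at different times.

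The shortest alternative we know combines standard results on switching. First, the memoryless regret of FTPL is bounded in terms of its number of switches and the largest perturbation. Second, the expected number of switches is bounded. For these two steps see Kalai and Vempala (2005) and Altschuler and Talwar (2018). Third, the problem with memory is reduced to the memoryless one by charging each switch for the rounds in which it is remembered. This way of handling memory appears in Merhav et al. (2002), Geulen et al. (2010) and Anava et al. (2015). Our proof needs neither the switch count nor the reduction, and it never estimates the cost of the unaveraged decisions.

The closest argument to ours is the memoryless analysis of Kalai and Vempala (2005), in the form given by Hutter and Poland (2005, Lemma 1 and Theorems 2 and 4). Our Lemma 2 is due to these authors. So is the idea of shifting one exponential variable to compare the learner multiplicatively with the next leader, which Abernethy et al. (2019) develop into a general method. The use of a margin to rule out a change of leader appears in the "lead pack" argument of Devroye et al. (2013). What we add is the observation that one larger shift, read backwards in time, bounds the averaged decision itself.

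## 2 Problem Setup

Let $\Delta_n$ be the probability simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$. We take $n\ge2$, since the regret is zero when $n=1$. As in Hebbar and Langbort (2023), the costs are non-positive, bounded by $M>0$, and chosen by an oblivious adversary. We may therefore fix

$$g^1,\dots,g^T\in[-M,0]^n,\qquad G^t\triangleq\sum_{\tau=1}^t g^\tau,\qquad G^0\triangleq 0.$$

In round $t$ the learner knows $g^1,\dots,g^{t-1}$ and picks $v^t\in\Delta_n$. It pays $\langle g^t,x^t\rangle$, where

$$x^t\triangleq\frac1{\min\{t,H\}}\sum_{\tau=\max\{1,\,t-H+1\}}^{t}v^\tau. \tag{1}$$

Its regret against the best fixed point of $\Delta_n$ is

$$\mathcal R_T\triangleq\sum_{t=1}^T\langle g^t,x^t\rangle-G^*,\qquad G^*\triangleq\min_i G_i^T\in[-MT,0].$$

We write $L\triangleq\log n+1$, with the natural logarithm.

> **Algorithm 1** [Hebbar and Langbort (2023)], with learning rate $\epsilon>0$.
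>
> 1. Draw independent exponential variables $Z_1,\dots,Z_n$ of rate $\epsilon$, once.
> 2. For $t\ge0$, call $i_t\triangleq\arg\min_i\,(G_i^t-Z_i)$ the *leader* at time $t$.
> 3. In round $t$, pick $v^t=e_{i_{t-1}}$ and form $x^t$ by (1).

Ties have probability zero and are ignored. All expectations are over $Z$.

**Remark 1.** Hebbar and Langbort also express this algorithm in a regularized form, called Follow-The-Adaptively-Regularized-Leader (FTARL). Both forms produce the same $x^t$, as we check in Appendix A. Our analysis does not use the regularizers.

## 3 Preliminaries on the Perturbed Leader

The leader $i_t$ is chosen with knowledge of $g^t$, so the learner cannot play it in round $t$. It is nevertheless a useful benchmark, because of the following classical fact.

**Lemma 2 (Be the leader).** $\displaystyle\ \mathbb E\sum_{t=1}^T g^t_{i_t}\le G^*+\frac L\epsilon.$

*Proof.* Let $\Phi_t\triangleq\min_i(G_i^t-Z_i)$. Then $\Phi_t=g^t_{i_t}+(G^{t-1}_{i_t}-Z_{i_t})\ge g^t_{i_t}+\Phi_{t-1}$. Summing over $t$ and using $Z\ge0$ gives

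$$\sum_{t=1}^T g^t_{i_t}\le\Phi_T-\Phi_0\le G^*+\max_iZ_i .$$

By the union bound, $\mathbb E\max_iZ_i\le\int_0^\infty\min\{1,ne^{-\epsilon a}\}\,da=L/\epsilon$. ∎

## 4 The Perturbed Leader under Average Dependent Costs

### 4.1 The Price of a Wide Margin

Since $\mathbb P(Z_i>a)=\min\{1,e^{-\epsilon a}\}$, we have

$$\mathbb P(Z_i>a+c)\ \ge\ e^{-\epsilon c}\,\mathbb P(Z_i>a)\qquad\text{for all } a\in\mathbb R,\ c\ge0. \tag{2}$$

In words, asking for an extra margin $c$ reduces a probability by at most the factor $e^{-\epsilon c}$. We ask for a margin that covers the whole history horizon.

**Lemma 3.** For every round $t$ and every action $i$,

$$\mathbb E[x_i^t]\ \ge\ e^{-\epsilon MH}\,\mathbb P(i_t=i).$$

*Proof.* Action $i$ leads at time $s$ exactly when $Z_i$ exceeds the threshold

$$\theta_s\triangleq\max_{j\ne i}\,(G_i^s-G_j^s+Z_j).$$

This threshold is independent of $Z_i$. It moves by at most $M$ per round, because $|g_i^s-g_j^s|\le M$. So if $Z_i>\theta_t+MH$, then $i$ leads at every time $s$ with $\max\{0,t-H\}\le s\le t$. In that case every decision in the average (1) is $e_i$, and $x_i^t=1$. Hence

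$$\mathbb E[x_i^t]\ \ge\ \mathbb P(Z_i>\theta_t+MH)\ \ge\ e^{-\epsilon MH}\,\mathbb P(Z_i>\theta_t)\ =\ e^{-\epsilon MH}\,\mathbb P(i_t=i),$$

where the second inequality is (2), applied conditionally on $\theta_t$. ∎

### 4.2 Regret Analysis

**Theorem 4.** For every $\epsilon>0$, Algorithm 1 satisfies

$$\mathbb E[\mathcal R_T]\ \le\ \big(1-e^{-\epsilon MH}\big)\,|G^*|+\frac{\log n+1}{\epsilon}. \tag{3}$$

In particular, if $1\le H<T$ and $\epsilon=\sqrt{\dfrac{4(\log n+1)}{M^2(T-H)(H+2)}}$, then

$$\mathbb E[\mathcal R_T]\ \le\ MH+\frac52\,M\sqrt{(T-H)(H+2)(\log n+1)}. \tag{4}$$

*Proof.* Let $\rho\triangleq e^{-\epsilon MH}$. Then

$$\mathbb E\sum_{t=1}^T\langle g^t,x^t\rangle\ \overset{(a)}{\le}\ \rho\sum_{t=1}^T\sum_{i=1}^n g_i^t\,\mathbb P(i_t=i)\ =\ \rho\;\mathbb E\sum_{t=1}^T g^t_{i_t}\ \overset{(b)}{\le}\ \rho\Big(G^*+\frac L\epsilon\Big).$$

Here $(a)$ is Lemma 3 multiplied by $g_i^t\le0$, and $(b)$ is Lemma 2. Subtracting $G^*=-|G^*|$ and using $\rho\le1$ gives (3).

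For (4), put $K\triangleq(T-H)(H+2)$, so that $\epsilon=\frac2M\sqrt{L/K}$. We have $|G^*|\le MH+M(T-H)$ and $1-\rho\le\min\{1,\epsilon MH\}$. Therefore (3) gives

$$\mathbb E[\mathcal R_T]\ \le\ MH+\epsilon M^2K+\frac L\epsilon\ =\ MH+2M\sqrt{KL}+\frac12M\sqrt{KL}.\qquad∎$$

The main theorem of Hebbar and Langbort (2023, Section 4.3) states that, for this algorithm and this $\epsilon$,

$$\mathbb E[\mathcal R_T]\le 5MH+4M\sqrt{(T-H)(H+2)(\log n+1)}.$$

It follows from (4) for every $H<T$, that is, whenever the learning rate is defined.

The proof uses only two properties of the average (1). It lies in $\Delta_n$, and it equals $e_i$ whenever the last $\min\{t,H\}$ decisions all equal $e_i$. The learner therefore needs to know neither the weights nor the exact horizon.

**Corollary 5.** Suppose that each $x^t$ is any weighted average of the last $\min\{t,H\}$ decisions, and that $H\le\Theta$. Then the decisions of Algorithm 1 with $\epsilon=\sqrt{4(\log n+1)/(M^2T\Theta)}$ satisfy

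$$\mathbb E[\mathcal R_T]\ \le\ \frac52\,M\sqrt{T\Theta(\log n+1)}.$$

*Proof.* Both properties hold, so (3) applies and gives $\mathbb E[\mathcal R_T]\le\epsilon M^2T\Theta+L/\epsilon$. Substitute the value of $\epsilon$. ∎

For equal weights this recovers the corresponding corollary of Hebbar and Langbort (2023), without its additive term $5M\Theta$.

## 5 Conclusions & Future Work

For the exponentially perturbed leader, averaging over $H$ rounds changes one number in the classical analysis: the shift of the perturbation grows from $M$ to $MH$. This is enough to prove the regret bound of Hebbar and Langbort, with better constants and for arbitrary weights on the window. Our argument gives only an upper bound. It does not address their question of whether the dependence on $H$ is tight.

## Appendix A. The Regularized Form of Algorithm 1

We verify Remark 1. Write (1) as $x^{t+1}=y^t+\beta^{t+1}v^{t+1}$, where $\beta^{t+1}=1/\min\{t+1,H\}$ and $y^t$ collects the earlier decisions. FTARL takes as its state in round $t+1$ the minimizer over $\Delta_n$ of $R^t(x)+\langle G^t,x\rangle$. Here $R^0(x)=-\langle Z,x\rangle$ and, for $t\ge1$ and a parameter $\delta>0$,

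$$R^t(x)=\delta\Big(\tfrac12\|x-y^t\|_2^2-\beta^{t+1}\langle e_{i_t},x\rangle\Big)-\langle G^t,x\rangle .$$

For $t=0$ the minimizer is $e_{i_0}=x^1$. For $t\ge1$ the objective equals $\frac\delta2\|x-y^t-\beta^{t+1}e_{i_t}\|_2^2$ plus a term independent of $x$. Its unique minimizer is $y^t+\beta^{t+1}e_{i_t}\in\Delta_n$. By induction on $t$, this is the state $x^{t+1}$ of Algorithm 1.
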